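# Sharp Convergence Ranges for Reputation-Based Ranking on Bipartite Rating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reputation-based ranking algorithms alternate between scoring objects and scoring the users who rate them. Li, Yu, Huang and Cheng proved that six such algorithms converge to a unique fixed point at rate λ when the decay constant λ lies in (0,1). For the later normalized version of their L1-AVG algorithm, the known guarantee requires λ ≤ 1/(1+Δ), where Δ is the width of the rating scale. We determine the exact range of convergence of all seven algorithms, over arbitrary networks with ratings in [0,1] and positive initial reputations. The normalized algorithm converges for every λ < 1, with worst-case asymptotic rate exactly λ/(2−λ). L2-MAX converges for λ ≤ 3/2, with exact worst-case rate √(1+2λ)−1. L2-MIN converges for λ < 2, with exact worst-case rate 1−√(1−λ/2). L2-AVG also converges for λ < 2, and our bounds on its rate agree to leading order at both ends of this range. For the three original L1 algorithms, the earlier range and rate are optimal.

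## 1 Introduction

Review sites must rank objects from ratings whose authors are not equally reliable. A common remedy is to give each user a reputation that falls as the user's ratings move away from the current scores. Scores and reputations are then recomputed in turn. The output is well defined when this process has a limit that does not depend on its starting point.

Li, Yu, Huang and Cheng [5] designed six algorithms with this property. Each has a decay constant λ, which sets how strongly disagreement is penalized. Their main theorem gives a unique fixed point and an error of order $\lambda^k$ after $k$ steps, provided that $0<\lambda<1$.

These algorithms divide a weighted sum of ratings by the number of raters, so a score can fall below every rating that the object received. Saúde, Ramos, Boratto and Caleiro [11] corrected this by dividing by the total reputation. Their convergence guarantee, however, covers only $\lambda\le1/(1+\Delta)$. This bound is $1/2$ for the scale $[0,1]$ and $5/9$ for five-star ratings.

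This paper makes two contributions. First, we prove that the normalized L1-AVG algorithm converges whenever $\lambda\Delta<1$, at rate $\lambda\Delta/(2-\lambda\Delta)$. The range and the rate are both optimal. Thus normalization costs nothing in range and strictly improves the worst-case rate. Second, we find the exact range for each of the six original algorithms, and the exact worst-case rate for five of them. All three L2 algorithms have a larger range and a better rate than were known. For L2-AVG we give upper and lower bounds on the rate but no exact formula.

Section 2 reviews earlier work, and Section 3 states the model and the results. Section 4 proves convergence. Section 5 constructs the networks that give the lower bounds, and Section 6 concludes.

## 2 Related Work

**Reputation-based ranking:** Early iterative schemes include those of Mizzaro [8] and Yu et al. [14]. De Kerchove and Van Dooren [2] analyze normalized schemes with squared distances through an optimization problem. The six algorithms of [5] are analyzed as contractions in the maximum norm, and [6] extends that argument to general contractive penalties.

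The closest subsequent work is [11], which abstracts the argument to a product of Lipschitz constants. Its Lemma 2 gives the range $\lambda\le1/(1+\Delta)$ for the normalized iteration. For larger λ, its authors suggest changing the iteration. Ramos and Boratto [10] use the normalized iteration in a study of demographic bias and give no further convergence proof. We know of no larger proved range.

**Techniques:** Our use of Jensen's inequality for the function $y\,h(x/y)$ follows the theory of $f$-divergences [1]. Enclosing a non-monotone iteration in a monotone system of twice the dimension is a known method [4, 12]. Lemma 4.3 was suggested by Fitzpatrick's convex representation of monotone maps [3]. The metric for L2-MAX adapts the classical arcsine coordinate for quadratic maps [13], and the corresponding lower bound uses their first period doubling [7]. The new ingredients are the particular divergence and the inequalities that make these methods work on every rating network.

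## 3 Reputation-Based Ranking

A rating network is a finite bipartite graph $(U,O,R)$ with no isolated nodes. User $i$ rates the objects in $O_i$, and object $j$ is rated by the users in $I_j$. The ratings are $R_{ij}\in[0,1]$, and $|R|$ is their number.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $r_j,\ c_i$ | score of object $j$, reputation of user $i$ |
| $E_j[\cdot]$ | average over $I_j$; for example, $E_j[Rc]$ is the average of $R_{ij}c_i$ |
| $m_j$ | the mean rating $E_j[R]$ |
| $\bar t$ | $1-t$ |
| $\mu,\ s$ | $\mu=\lambda/2$ and $s=\sqrt{1-\mu}$ |

For finite $p$ we use the degree-weighted norms
$$\|r\|_p^p=\frac1{|R|}\sum_j|I_j||r_j|^p,\qquad \|c\|_p^p=\frac1{|R|}\sum_i|O_i||c_i|^p .$$

The six algorithms of [5] set $r_j^{k+1}=E_j[Rc^k]$ and then
$$c_i^{k+1}=1-\lambda\operatorname*{agg}_{j\in O_i}|R_{ij}-r_j^{k+1}|\quad\text{(L1)},\qquad c_i^{k+1}=1-\mu\operatorname*{agg}_{j\in O_i}(R_{ij}-r_j^{k+1})^2\quad\text{(L2)}.$$
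Here agg is the average, the maximum or the minimum. The normalized algorithm, called BWA in [11] and NL1-AVG here, keeps the reputation rule of L1-AVG and sets
$$r_j^{k+1}=E_j[Rc^k]\,/\,E_j[c^k].$$

A *run* starts from any $c^0\in(0,1]^U$. An algorithm *converges on a network* if it has a unique fixed point $(r^*,c^*)$ with $c^*\in(0,1]^U$, and every run satisfies
$$\limsup_k\|r^k-r^*\|_\infty^{1/k}<1 .$$
Its *range* is the largest interval of positive λ, beginning at 0, on which it converges on every network. Its *rate* is the supremum of the above limit superior over all networks and runs.

**3.1 Limits of the Existing Analysis.** The usual argument bounds the two updates separately. It therefore allows a score to be most sensitive to reputations while those reputations are also most sensitive to scores. For the L2 algorithms these extremes are incompatible. The argument also ignores that both updates use the same edges, which is the key fact for the averaging algorithms.

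**3.2 Our Results.**

**THEOREM 3.1.** *For ratings in $[0,1]$ and positive initial reputations, the ranges and rates are as in Table 2.*

Table 2: Ranges and worst-case rates.

| Algorithm | Earlier guarantee | Exact range | Rate |
|---|---|---|---|
| NL1-AVG | $\lambda\le1/2$ | $\lambda<1$ | exactly $\lambda/(2-\lambda)$ |
| L2-AVG | $\lambda<1$, rate $\le\lambda$ | $\lambda<2$ | see (3.1) |
| L2-MAX | $\lambda<1$, rate $\le\lambda$ | $\lambda\le3/2$ | exactly $\sqrt{1+2\lambda}-1$ |
| L2-MIN | $\lambda<1$, rate $\le\lambda$ | $\lambda<2$ | exactly $1-\sqrt{1-\lambda/2}$ |
| L1-AVG, L1-MAX, L1-MIN | $\lambda<1$, rate $\le\lambda$ | $\lambda<1$ | exactly $\lambda$ |

*The rate $\varrho$ of L2-AVG satisfies*
$$\max\Big\{\frac{8\lambda}{27},\,1-s\Big\}\le\varrho\le\min\Big\{\frac{8\lambda}{27s^2},\,(1-s)(1+s^2)\Big\}\le\frac\lambda2. \tag{3.1}$$

In particular, $\varrho=8\lambda/27+O(\lambda^2)$ as $\lambda\to0$, and $1-\varrho=s+O(s^2)$ as $\lambda\to2$. At the value $\lambda=0.1$ recommended in [5], we get $0.0296<\varrho<0.0312$. At $\lambda=3/2$, L2-MAX converges exponentially on each network, although the supremum of the rates is 1.

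## 4 Analysis of the Algorithms

**Convergence of the NL1-AVG algorithm:** Let $0<\lambda<1$ and $\kappa=\lambda/(2-\lambda)$. Define
$$\varphi_t(x)=1-\lambda|x-t|,\qquad h(z)=\left|\int_1^z\frac{(w-1)^2}{w}\,dw\right|\quad(z>0).$$
The derivative $h'(z)=(z-1)|z-1|/z$ is increasing, so $h$ is convex. Hence $y\,h(x/y)$ is jointly convex for $x,y>0$. Whenever $a>0$, $w\ge0$ and $a\pm w>0$,
$$a^2h(1\pm w/a)=\int_0^w\frac{\tau^2}{a\pm\tau}\,d\tau. \tag{4.1}$$

We prove a scalar estimate, deduce an inequality for one object, and then sum over the network.

**LEMMA 4.1.** *For $p,t\in(0,1)$, put $P=p/\varphi_p(1)$, $Q=\bar p/\varphi_p(0)$, and*
$$S(t)=\frac P{\varphi_t(1)}+\frac Q{\varphi_t(0)},\qquad W(t)=\bar t\sqrt P+t\sqrt Q .$$
*Then $t\bar t\,W(t)^2S(t)\le(2-\lambda)^{-3}$.*

*Proof.* Put $\gamma=1-\lambda/2$, $\xi=2t-1$ and $\eta=2p-1$. Then $\varphi_t(1)=\gamma(1+\kappa\xi)$ and $\varphi_t(0)=\gamma(1-\kappa\xi)$. Cauchy–Schwarz gives $W^2\le NS$, where $N=\bar t^{\,2}\varphi_t(1)+t^2\varphi_t(0)$. By the AM–GM inequality,
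$$t\bar tN=\frac\gamma8(1-\xi^2)\big(1+(1-2\kappa)\xi^2\big)\le\frac\gamma8(1-\kappa\xi^2)^2 .$$
Adding the two fractions in $S$ gives
$$\gamma^2S=\frac1{1-\kappa^2\xi^2}\left[1-\frac{\kappa(1-\kappa)\,\eta(\eta+\xi)}{1-\kappa^2\eta^2}\right].$$
If $\eta(\eta+\xi)\ge0$, the bracket is at most 1. Otherwise $|\eta|<|\xi|$, so $-\eta(\eta+\xi)\le\xi^2$ and $1-\kappa^2\eta^2\ge1-\kappa\xi^2$. In both cases the bracket is at most
$$1+\frac{\kappa(1-\kappa)\xi^2}{1-\kappa\xi^2}=\frac{1-\kappa^2\xi^2}{1-\kappa\xi^2}.$$
Thus $\gamma^2S\le1/(1-\kappa\xi^2)$, and $t\bar tW^2S\le t\bar tNS^2\le(2\gamma)^{-3}$. □

**LEMMA 4.2.** *Let $X\in[0,1]$ and $Z>0$ be random variables on a finite probability space. Put $p=\mathbb EX$ and $q=\mathbb E[ZX]/\mathbb EZ$. Then*
$$\mathbb E\Big[\varphi_p(X)\,h\Big(\frac{\varphi_q(X)}{\varphi_p(X)}\Big)\Big]\le\kappa^3\,\mathbb E\big[\varphi_p(X)h(Z)\big].$$

*Proof.* The case $p=q$ is trivial. Replacing $X$ by $1-X$ if necessary, assume $p<q$. Then $X$ is not constant, so $0<p<q<1$.

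*The left side.* Let $F(x)=\varphi_p(x)h(\varphi_q(x)/\varphi_p(x))$, and let $\ell(x)=\bar xF(0)+xF(1)$ be its chord. By (4.1),
$$\ell(p)=\lambda^3\int_p^q(t-p)^2S(t)\,dt. \tag{4.2}$$
We claim that $F\le\ell$. On each of $[0,p]$, $[p,q]$ and $[q,1]$, both $\varphi_p$ and $\varphi_q$ are affine, so $F$ is convex. It therefore suffices to check the points $p$ and $q$.

For $t\in[p,q]$, convexity of the reciprocal gives
$$S(t)\ge p+\frac{\bar p}{1-\lambda t}\ge\frac1{1-\lambda t\bar p}\ge\frac1{1-\lambda(t-p)}.$$
With $w=\lambda(q-p)$, equations (4.1) and (4.2) now give $F(p)=h(1-w)\le\ell(p)$.

Next, the function $\tilde F(x)=\varphi_p(x)h(1+w/\varphi_p(x))$ is convex on $[p,1]$ and equals $F$ on $[q,1]$. It satisfies $\tilde F(1)=\ell(1)$ and $\tilde F(p)=h(1+w)\le h(1-w)\le\ell(p)$. Hence $F(q)\le\ell(q)$. This proves the claim, and so $\mathbb EF(X)\le\ell(p)$.

*The right side.* Put $\alpha=\sqrt{p\varphi_p(1)}$, $\beta=\sqrt{\bar p\varphi_p(0)}$, $z_1=\mathbb E[XZ]/p$ and $z_0=\mathbb E[\bar XZ]/\bar p$. Concavity gives $\varphi_p(X)\ge X\varphi_p(1)+\bar X\varphi_p(0)$. By Jensen's inequality,
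$$\mathbb E[\varphi_p(X)h(Z)]\ge\alpha^2h(z_1)+\beta^2h(z_0),\qquad \frac{z_1}{z_0}=\frac{q\bar p}{p\bar q}. \tag{4.3}$$
For $t\in[p,q]$, the number $y=y(t)=(t-p)/W(t)$ lies in $[0,\beta)$ and solves
$$\frac{1+y/\alpha}{1-y/\beta}=\frac{t\bar p}{p\bar t}. \tag{4.4}$$
So for $y=y(q)$, the point $(1+y/\alpha,\,1-y/\beta)$ lies on the ray through $(z_1,z_0)$. Since $zh'(z)=(z-1)|z-1|$, the radial derivative of $\alpha^2h(z_1)+\beta^2h(z_0)$ at this point is $y^2-y^2=0$. By convexity, this point minimizes the function on the ray. Its value there is
$$\int_0^{y(q)}y^2\Big(\frac1{\alpha+y}+\frac1{\beta-y}\Big)dy=\int_p^q\frac{(t-p)^2}{t\bar t\,W(t)^2}\,dt, \tag{4.5}$$
by (4.1) and logarithmic differentiation of (4.4).

By Lemma 4.1, the quantity (4.2) is at most $\kappa^3$ times (4.5). Together with (4.3), this proves the lemma. □

**THEOREM 4.1.** *For $0<\lambda<1$, NL1-AVG has a unique fixed point on every network. Every run satisfies $\Phi(c^{k+1})\le\kappa^3\Phi(c^k)$, where*
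$$\Phi(c)=\frac1{|R|}\sum_i|O_i|\,(c_i^*)^2\,h(c_i/c_i^*).$$

*Proof.* One step maps $[1-\lambda,1]^U$ continuously into itself, so Brouwer's theorem gives a fixed point $c^*$. Let a step take $c$ to scores $r$ and reputations $c'$. Write $f_{ij}=\varphi_{r_j}(R_{ij})$ and $f^*_{ij}=\varphi_{r_j^*}(R_{ij})$. Their averages over $j\in O_i$ are $c_i'$ and $c_i^*$. Therefore
$$|R|\,\Phi(c')\le\sum_j\sum_{i\in I_j}c_i^*f_{ij}^*\,h(f_{ij}/f_{ij}^*)\le\kappa^3\sum_j\sum_{i\in I_j}c_i^*f_{ij}^*\,h(c_i/c_i^*)=\kappa^3|R|\,\Phi(c).$$
The first inequality is joint convexity, applied at each user. The second is Lemma 4.2, applied at each object $j$ with probabilities proportional to $c_i^*$, with $X=R_{ij}$, and with $Z=c_i/c_i^*$. These choices give $p=r_j^*$ and $q=r_j$. The final equality uses $\sum_{j\in O_i}f^*_{ij}=|O_i|c_i^*$.

Any fixed point $c$ now satisfies $\Phi(c)\le\kappa^3\Phi(c)$, so it equals $c^*$. □

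**The rate of convergence of the NL1-AVG algorithm:** The divergence Φ dominates the cube of the error.

**COROLLARY 4.1.** *For $0<\lambda<1$, the rate of NL1-AVG is at most κ. If $c^0=\mathbf 1$, then*
$$(1-\lambda)\|r^{k+1}-r^*\|_3\le\|c^k-c^*\|_3\le1.15\,\lambda\kappa^k .$$
*If all ratings lie in an interval of length $\Delta>0$, the algorithm converges whenever $\lambda\Delta<1$, with rate at most $\lambda\Delta/(2-\lambda\Delta)$.*

*Proof.* We have $(c_i^*)^2h(c_i/c_i^*)=\big|\int_{c_i^*}^{c_i}(t-c_i^*)^2\,dt/t\big|$. Since $t\le1$, this gives $\|c-c^*\|_3^3\le3\Phi(c)$. Since $(t-c_i^*)/t\le1-c_i^*\le\lambda$ on $[c_i^*,1]$, it also gives $\Phi(\mathbf 1)\le\lambda^3/2$.

The bound on the scores holds for every run. It follows from Jensen's inequality, the bound $c^*\ge1-\lambda$, and the identity
$$E_j[c^*]\,(r_j^{k+1}-r_j^*)=E_j\big[(c^k-c^*)(R-r_j^{k+1})\big].$$
Finally, weighted means commute with affine maps. Rescaling the ratings to $[0,1]$ therefore only replaces λ by $\lambda\Delta$. □

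**Convergence of the L2-AVG algorithm:** From now on $0<\lambda<2$. We will use the identity
$$(1-s)(1-\mu\bar t^{\,2})-\lambda t\bar t=(1-s)(t-s\bar t)^2, \tag{4.6}$$
which follows from $\mu=(1-s)(1+s)$. The next lemma yields both global convergence and the rate.

**LEMMA 4.3.** *For each object $j$, let $\psi_j:[0,1]\to(0,1]$ be concave and let $\sigma_j:[0,1]\to[0,\infty)$ be convex. Let $c_i$ and $c_it_i$ be the averages over $j\in O_i$ of $\psi_j(R_{ij})$ and $\sigma_j(R_{ij})$, respectively. For $n\in\{1,2\}$, put $g_j(t)=t^n(\sigma_j(1)-\psi_j(1)t)$. Then*
$$0\le\sum_j|I_j|\left(E_j[Rc\,g_j(t)]+\bar m_j\,\gamma_n\frac{\sigma_j(0)^{n+1}}{\psi_j(0)^n}\right),\qquad\gamma_1=\frac14,\quad\gamma_2=\frac4{27}. \tag{4.7}$$

*Proof.* Summing first over the edges of each user gives
$$\sum_i\sum_{j\in O_i}c_it_i^n\big(\sigma_j(R_{ij})-\psi_j(R_{ij})t_i\big)=0 .$$
The expression in parentheses is convex in $R_{ij}$. Bound it by $R_{ij}$ times its value at 1 plus $1-R_{ij}$ times its value at 0. For the second part, use $c_i\le1$ and $\max_{t\ge0}t^n(a-bt)=\gamma_na^{n+1}/b^n$. □

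**THEOREM 4.2.** *For $0<\lambda<2$, L2-AVG has a unique fixed point on every network. Every run satisfies*
$$\|r^{k+1}-r^*\|_2\le(1+s^4/4)^{-k/2}.$$

*Proof.* Given intervals $[l_j,u_j]\subseteq[0,m_j]$, define
$$\psi_j^-(x)=1-\mu(x-l_j)_+^2-\mu(u_j-x)_+^2,\qquad\psi_j^+(x)=1-\mu(x-u_j)_+^2-\mu(l_j-x)_+^2 .$$
On $[0,1]$ both functions take values in $[1-\mu,1]$. They enclose $1-\mu(x-t)^2$ for every $t\in[l_j,u_j]$. Let $c_i^\pm$ be the average of $\psi_j^\pm(R_{ij})$ over $O_i$, and set $l_j'=E_j[Rc^-]$ and $u_j'=E_j[Rc^+]$.

Iterate this rule from the intervals $[0,m_j]$. The rule preserves inclusion and its output lies in $[0,m_j]$, so the intervals are nested. By induction, the $k$-th interval contains $r_j^k$ for every run. It remains to shrink the widths $v=u-l$.

Apply Lemma 4.3 with $n=1$, $\psi_j=\psi_j^-$, and
$$\sigma_j(x)=\psi_j^+(x)-\psi_j^-(x)=\lambda\int_{l_j}^{u_j}|x-t|\,dt .$$
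Objects with $m_j=0$ have zero width and contribute nothing. Fix any other object and drop its index. Then $E[Rc]=l'>0$ and $E[Rct]=v'\le v$, so $E[Rct^2]\ge v'^2/l'$. With $A=\mu(2-l)$, we have
$$\sigma(1)=(A-\mu u)v,\qquad\sigma(0)\le2\mu uv,\qquad\psi(1)=s^2+Al,\qquad\psi(0)=1-\mu u^2\ge\bar m .$$
The object's term in (4.7) is therefore at most
$$Av^2-\frac{s^2+Al}{l'}\,v'^2 .$$

Put $\delta=l'-l$, so that $0\le\delta\le v-v'$. We claim that
$$\frac{s^2+Al}{l'}-A=\frac{s^2-A\delta}{l'}\ge s^2-\frac{4\delta}{s^2}.$$
If $A\delta\le s^2$, this follows from $l'\le1$ and $A\le2$. Otherwise $\delta>s^2/2$. The right side is then below $s^2-2$, while the left side is at least $-A\ge2s^2-2$.

Since $\delta v'^2\le(v^2-v'^2)/2$, the object's term is at most $(4/s^2)(v^2-v'^2)-s^2v'^2$. Summing in (4.7) gives
$$(1+s^4/4)\|v'\|_2^2\le\|v\|_2^2 .$$
The intervals thus shrink to a single point $r^*$ at the stated speed. Every run tends to $r^*$, so by continuity it is the unique fixed point. □

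**The rate of convergence of the L2-AVG algorithm:** We now apply Lemma 4.3 at the fixed point.

**LEMMA 4.4.** *For $0<\lambda<2$, the rate of L2-AVG is at most $\min\{(1-s)(1+s^2),\ 8\lambda/(27s^2)\}$.*

*Proof.* The asymptotic rate of a convergent differentiable iteration is at most the spectral radius of its Jacobian at the limit [9, §10.1]. Here the Jacobian is dominated entrywise in absolute value by the nonnegative matrix $M$ given by
$$(Mv)_j=\frac1{|I_j|}\sum_{i\in I_j}\frac{R_{ij}}{|O_i|}\sum_{j'\in O_i}\lambda|R_{ij'}-r^*_{j'}|\,v_{j'} .$$
It suffices to bound the spectral radius θ of $M$. By the Perron–Frobenius theorem, $Mv=\theta v$ for some nonzero $v\ge0$.

For $r\in[0,1]$, define
$$B_n(\theta,r)=\theta(1-\mu\bar r^2)-\lambda r\bar r-\gamma_n\lambda r\bar r\left(\frac{\lambda r^2}{\theta(1-\mu r^2)}\right)^n .$$
This is strictly increasing in $\theta>0$. We claim that $\theta\le\theta_0$ whenever $\theta_0>0$ and $B_n(\theta_0,\cdot)\ge0$ on $[0,1]$.

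Suppose instead that $\theta>\theta_0$. Use Lemma 4.3 with $\psi_j(x)=1-\mu(x-r_j^*)^2$ and $\sigma_j(x)=\lambda|x-r_j^*|v_j$. Then $E_j[Rc]=r_j^*\le m_j$ and $E_j[Rct]=\theta v_j$. An object with $v_j=0$ contributes at most zero to (4.7).

If $v_j>0$, then $r_j^*>0$. Put $\tau=\theta v_j/r_j^*$. The function $g_j$ lies below its tangent at τ on $[0,\infty)$. For $n=1$ this is concavity. For $n=2$, the tangent minus $g_j$ equals
$$(t-\tau)^2\big(\psi_j(1)(t+2\tau)-\sigma_j(1)\big),$$
and $B_2(\theta,r_j^*)>0$ implies $\psi_j(1)\tau>\sigma_j(1)$. Thus $E_j[Rc\,g_j(t)]\le r_j^*g_j(\tau)$. The object's term is then at most $-\tau^nv_jB_n(\theta,r_j^*)<0$. This contradicts (4.7) and proves the claim.

Take $n=1$ and $\theta_0=(1-s)(1+s^2)$. By (4.6), the first two terms of $B_1$ sum to at least
$$(1-s)\big[(r-s\bar r)^2+s^2(1-\bar r^2)\big]=(1-s)\big[(s-r\bar r)^2+r^3(2-r)\big].$$
The term subtracted from them is
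$$(1-s)\frac{(1+s)^2}{1+s^2}\cdot\frac{r^3\bar r}{1-\mu r^2}\le(1-s)\frac{2r^3}{1+r}.$$
Since $(2-r)(1+r)\ge2$, we get $B_1\ge0$.

Take $n=2$ and $\theta_0=8\lambda/(27s^2)$. Both $1-\mu r^2$ and $1-\mu\bar r^2$ are at least $s^2$. Hence $B_2/\lambda\ge8/27-f(r)$, where $f(r)=r\bar r+\frac{27}{16}r^5\bar r$. On $[0,1]$ we have $f''\le-2+135/128<0$. Also $f'(2/3)=0$ and $f(2/3)=8/27$. So $B_2\ge0$. □

**Convergence and rate of the L2-MAX algorithm:** Let $0<\lambda\le3/2$ and $\omega=\sqrt{1+2\lambda}-1$. Then $\mu<\omega\le1$ and $4\mu=\omega(2+\omega)$. On $[0,1]$, define the positive concave functions
$$g(d)=\sqrt{\omega-\mu d^2},\qquad G(t)=\min\{g(t),g(\bar t)\}.$$

**LEMMA 4.5.** *For $d\in[0,1]$, we have $\lambda d\,g(d)\le\omega\,G(1-\mu d^2)$.*

*Proof.* Put $b=\mu d^2$. The square of the left side is $4\mu b(\omega-b)$. Expanding gives
$$\omega^2g(\bar b)^2-4\mu b(\omega-b)=(\omega-\mu)\big((2+\omega)b-\omega\big)^2,$$
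$$\omega^2g(b)^2-4\mu b(\omega-b)=\tfrac\omega4\Big[\big((2+\omega)b-2\omega\big)^2+(1-\omega)(2+\omega)^2b^2\Big]. \tag{4.8}$$
Both expressions are nonnegative. □

**THEOREM 4.3.** *For $0<\lambda\le3/2$, L2-MAX converges on every network. Every run satisfies $\|r^{k+1}-r^*\|_\infty\le2\omega^k$.*

*Proof.* Write a step as a map $H:d\mapsto d'$ on $[0,1]^U$, where
$$c_i=1-\mu d_i^2,\qquad r_j=E_j[Rc],\qquad d_i'=\max_{j\in O_i}|R_{ij}-r_j|.$$
Use the complete metric $\max_i\big|\int_{d_i}^{\tilde d_i}dt/g(t)\big|$. Along a Lipschitz path, call $|\dot d_i|/g(d_i)$ the speed of user $i$. Two points at distance $V$ are joined in unit time by a path on which all speeds are at most $V$.

On such a path, Lemma 4.5 and the concavity of $G$ give
$$|\dot r_j|\le\omega V\,E_j[R\,G(c)]\le\omega V\big(G(r_j)-\bar m_jG(0)\big). \tag{4.9}$$
At almost every time, $|\dot d_i'|=|\dot r_j|$ for an object $j$ attaining the maximum. For this object, $g(d_i')\ge G(r_j)$. So all speeds on the image path are at most $\omega V$.

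If $\omega<1$, then $H$ is a contraction with constant ω. The space has diameter at most $(\omega-\mu)^{-1/2}$, and $G\le\sqrt\omega$. For $k\ge1$, use the contraction $k-1$ times and then (4.9). This gives
$$\|r^{k+1}-r^*\|_\infty\le\omega^k\sqrt{\omega/(\omega-\mu)}\le2\omega^k .$$

Now let $\omega=1$, so that $\mu=3/4$. There is a constant $\theta<1$, depending on the network, with two properties. First, the right side of (4.9) is at most $\theta VG(r_j)$ whenever $m_j<1$. Second, $\lambda d\,g(d)\le\theta g(\mu d^2)$ for $d\le3/4$, because (4.8) vanishes only at $b=2/3$.

If $m_j=1$, then $1-r_j=E_j[\mu d^2]\le3/4$. Hence after one step, at almost every time, each user has speed at most $\theta V$ or has $d_i'\le3/4$. In the second step, objects with $m_j<1$ gain the factor θ directly. Objects with $m_j=1$ satisfy
$$|\dot r_j'|\le\theta V\,E_j[g(\mu d'^2)]\le\theta V\,g(1-r_j'),$$
and $1-r_j'$ is the new value of $d_i$ for any user whose maximum is attained at $j$. Thus $H^2$ is a contraction with constant θ, and convergence follows. □

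**Convergence and rate of the L2-MIN algorithm:** Define
$$f_j(t)=E_j\big[R(1-\mu(R-t)^2)\big],\qquad L_j(t)=E_j\big[R\,|R-t|\big].$$
The function $f_j$ is concave and maps $[0,m_j]$ into itself. It is nondecreasing there, because $f_j'(t)=\lambda(E_j[R^2]-m_jt)$. Its iterates from 0 therefore increase to a fixed point $p_j$.

**LEMMA 4.6.** *For $t\in[p_j,m_j]$, we have $\lambda L_j(t)\le1-s$.*

*Proof.* We may assume $m_j>0$. Then $f_j(0)>0$, so concavity gives $f_j(t)\le t$.

If $t\le1/2$, then $|R-t|\le\bar t$. Hence $L_j(t)\le\bar t\,m_j$ and $m_j(1-\mu\bar t^{\,2})\le f_j(t)\le t$. The result follows from (4.6).

If $t\ge1/2$, use the inequality $R|R-t|\le\frac14+\bar t(R-t)$. For $R\ge t$ it reads $R^2-R+t\bar t\le\frac14$. For $R\le t$ it reads $(R+\bar t)(t-R)\le\frac14$, and these two factors sum to 1. Also, $|R-t|\le t$ gives
$$m_j-t\le m_j-f_j(t)\le\mu tL_j(t).$$
Therefore $L_j(t)\le\frac14+\frac\mu4L_j(t)$, and
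$$\lambda L_j(t)\le\frac{2\mu}{4-\mu}=(1-s)\frac{2(1+s)}{3+s^2}\le1-s.\qquad\square$$

**THEOREM 4.4.** *For $0<\lambda<2$, L2-MIN converges on every network, with rate at most $1-s$. If $c^0=\mathbf 1$, then $\|r^{k+1}-r^*\|_\infty\le(1-s)^k$.*

*Proof.* Let $T$ be one step on the scores, and put $d_i=\min_{j\in O_i}|R_{ij}-r_j|$. Since $d_i\le|R_{ij}-r_j|$ on every edge, we have $f_j(r_j)\le T(r)_j\le m_j$. So the box $\mathcal B=\prod_j[p_j,m_j]$ is invariant.

Each $d_i$ is 1-Lipschitz in the maximum norm. Factoring $d_i^2-\tilde d_i^{\,2}$ gives
$$|T(r)_j-T(\tilde r)_j|\le\mu\big(L_j(r_j)+L_j(\tilde r_j)\big)\|r-\tilde r\|_\infty. \tag{4.10}$$
By Lemma 4.6, $T$ is a contraction on $\mathcal B$ with constant $1-s$. Let $r^*$ be its fixed point. The run from $c^0=\mathbf 1$ has $r^1=m\in\mathcal B$, which gives the stated bound.

In any run, $r_j^{k+1}$ lies between the $k$-th iterate of $f_j$ from 0 and $m_j$. So the distance from $r^k$ to $\mathcal B$ tends to zero. By (4.10) and the continuity of $L_j$,
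$$\|r^{k+1}-r^*\|_\infty\le(1-s+o(1))\|r^k-r^*\|_\infty .$$
This proves convergence, uniqueness and the rate. □

**Complexity:** The algorithms are unchanged, so each step takes $O(|R|)$ time and space. The finite-step bounds for the two averaging algorithms pass to the maximum norm through $\|\cdot\|_\infty\le|R|^{1/p}\|\cdot\|_p$. For fixed λ in their ranges and $c^0=\mathbf 1$, they reach accuracy ε in $O(\log(1/\varepsilon))$ steps in the weighted norms. They reach it at every object in $O(\log(|R|/\varepsilon))$ steps.

## 5 Worst-Case Networks

Four constructions complete the proof of Theorem 3.1.

**One rating.** Let one user give one object the rating 1. All three original L1 algorithms satisfy $1-r^{k+1}=\lambda(1-r^k)$. Any start $c^0<1$ attains the rate λ. At $\lambda=1$, every start is fixed. So the range and rate proved in [5] for these three algorithms are optimal.

**Two opposite ratings.** Let two users give one object the ratings 0 and 1. For NL1-AVG,
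$$r^{k+1}-\tfrac12=\frac\lambda{2-\lambda}\big(r^k-\tfrac12\big).$$
Unequal initial reputations attain the rate κ. At $\lambda=1$, every score in $(0,1)$ is fixed. Rescaling shows that the range and rate in Corollary 4.1 are also optimal for each Δ.

For L2-AVG and L2-MIN, the score map is $r\mapsto\frac12(1-\mu\bar r^2)$. It is strictly increasing, with fixed point $s/(1+s)$ and derivative $1-s$ there. So both rates are at least $1-s$. At $\lambda=2$ the map is $r\mapsto r-r^2/2$. Positive scores then tend to zero with successive ratios tending to 1, so exponential convergence fails.

**Two rival groups.** Take groups $A$ and $B$, each with two users and two objects. Each user gives 1 to both objects of the same group. Each user also gives 0 to one object of the other group, so that every object receives one zero.

Start L2-AVG with reputations that are constant within each group and differ between the groups. The group scores satisfy $r_A,r_B\le2/3$ and
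$$r_A'-r_B'=\frac\lambda9(4-r_A-r_B)(r_A-r_B).$$
The multiplier is at least $8\lambda/27$. This gives the remaining lower bound in (3.1).

**One dissent per user.** Take $n$ users and $n$ objects, with $R_{ii}=0$ and $R_{ij}=1$ for $i\ne j$. Put $m=1-1/n$. From equal reputations, L2-MAX keeps all scores equal and applies the map
$$F(r)=m\big(1-\mu\max\{r,\bar r\}^2\big).$$
For $\lambda<2$ and large $n$, this map has a fixed point $z\in(1/2,m)$ with
$$|F'(z)|=\sqrt{1+2\lambda m^2}-1 .$$
If $\lambda\le3/2$, runs that start near $z$, but not at $z$, have exactly this rate. Letting $n\to\infty$ matches Theorem 4.3.

If $3/2<\lambda<2$ and $n$ is large, then $|F'(z)|>1$. A run can then tend to $z$ only by landing on it. Since $F$ is at most two-to-one, only countably many equal-reputation starts do so. Hence the algorithm does not converge on this network. This completes the proof of Theorem 3.1. □

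## 6 Conclusion

We found the exact range of the decay constant for the six algorithms of Li, Yu, Huang and Cheng and for normalized L1-AVG. We also found the exact worst-case rate for six of these seven algorithms. In particular, normalized L1-AVG converges for all $\lambda<1$ and has a better worst-case rate than the original. The exact rate of L2-AVG between the bounds (3.1) remains open. We have not treated the other normalized variants, or the effect of larger decay constants on resistance to spam.
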